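# A TRAVELLING FRONT FOR MARKOV-SWITCHING RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite horizon consumption-investment problem of Azevedo, Pinheiro and Weber, in which one Markov chain drives both a jump-diffusion market and the exponent of the investor's power utility. We ask which of her risk aversions governs a long investment. We assume an irreducible chain, constant nondegenerate coefficients in each regime, exponents in $(0,1)$ that are not all equal, and no short sales or borrowing. For every discount rate at which the value is unbounded in the horizon, we prove that the rescaled value function converges, uniformly in wealth, to a travelling front. The front joins the largest exponent to the smallest and does not depend on the others. Its speed is explicit, and its position has a logarithmic correction at two critical discount rates. This identifies all long horizon limits of the optimal strategies. Below the larger critical rate we also follow the optimal wealth across the horizon. If the turnpike portfolio has a negative growth rate, the investor reaches the front at a deterministic fraction of the horizon. Apart from one borderline case, she then either adopts a rule with her largest risk aversion or remains trapped at the front. Both outcomes occur.

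**Keywords:** Markov-switching, Jump-diffusion, Optimal consumption-investment, Turnpike theorem, Travelling wave.

**AMS classification:** 93E20, 49L20, 91G10, 35C07

## 1. INTRODUCTION

People do not keep one attitude towards risk throughout their lives. It changes with health, family circumstances and the state of the economy, and markets change along with it. A simple way to model both changes is to let a Markov chain select the market coefficients and the exponent of a power utility (see [7] for preference regimes of this kind). An investor in such a model has several risk aversions, and she knows that she will move between them.

In this paper, we ask which of them governs her decisions when the horizon is long. We work in the model of Azevedo, Pinheiro and Weber [1, Section 4.2], where the utility in regime $a$ is $c^{\gamma_a}/\gamma_a$. Theorem 4.1 of [1] gives the value in regime $a$ as a multiple of $x^{\gamma_a}$, so that each regime would follow its own Merton rule. The variables do separate when the exponents coincide. When they differ, Eqn. (23) of [1] gives the value after a switch to regime $j$ the exponent $\gamma_a$ instead of $\gamma_j$, and the formula fails (Proposition 3.3 below).

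Two recent works treat changing risk aversion without separating variables. Huang, Ignat, Pirvu and Vafadar [11] solve a terminal wealth problem with one irreversible switch, in a Black–Scholes market with a fixed horizon. Ma, Song and Toda [16] show, in discrete time, that the prospect of a lower risk aversion drives the propensity to consume to zero at large wealth.

Long horizons are the subject of turnpike theory [5, 10, 12], which was extended to incomplete markets in [8]. Bian and Zheng [2, 3] obtained convergence rates in the Black–Scholes market and, with consumption, a threshold involving the discount rate. Yamamichi [19] obtained rates in complete factor markets, uniformly for wealth bounded away from zero. These theorems describe the start of the investment period, and their limits are power utility portfolios. For forward criteria, Geng and Zariphopoulou [6] showed that the large time and large wealth limits can differ. Travelling wave solutions of scalar Hamilton–Jacobi–Bellman (HJB) equations for constrained portfolios were constructed in [13, 14], by reduction to an ordinary differential equation.

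We prove a turnpike theorem that is uniform over all wealth levels, in an incomplete market with jumps, switching and consumption. Let $\gamma_-<\gamma_+$ be the extreme exponents, and let $\Lambda(\gamma)$ be the largest growth rate of the $\gamma$-th moment of wealth. Under (A1)–(A3) below, and for a discount rate $\rho\le\Lambda(\gamma_+)$, there is an explicit wealth level $x_\tau$ that depends on the remaining time $\tau$. For large $\tau$, and in every regime, the investor uses the exponent $\gamma_+$ far above $x_\tau$ and $\gamma_-$ far below it. Near $x_\tau$ she follows a limit profile that is not of power type (Theorems 3.5 and 4.1). For $\rho<\Lambda(\gamma_+)$, Theorem 4.2 determines when her wealth meets this moving level and, outside one borderline case, what happens afterwards. To our knowledge, neither the convergence to a front nor this behaviour of the optimal path has been obtained before.

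The proofs borrow three ideas. Measuring the distance to a wave in an exponentially weighted norm goes back to Sattinger [18]. The inheritance of bounds on relative risk aversion by value functions is known from Kramkov and Sîrbu [15]. The drift argument for trapping is that of Hajek [9].

Section 2 sets up the problem. Section 3 constructs the front and proves convergence to it. Section 4 treats the optimal strategies and gives an example, and Section 5 concludes. A stability lemma is proved in Appendix A.

## 2. SETUP AND PROBLEM FORMULATION

Let $B$ be a Brownian motion, $\tilde J$ a compensated Poisson random measure with Lévy measure $\nu$, and $\alpha$ a Markov chain on a finite set $S$ with generator $Q=(q_{aj})$. They are independent and are defined on their canonical space, with the augmented natural filtration $(\mathcal F_t)$. The interest rate is $r(\alpha_t)$, and the excess return of the risky asset is
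$$dR_t=(\mu-r)(\alpha_{t-})\,dt+\sigma(\alpha_{t-})\,dB_t+\int h(\alpha_{t-},z)\,\tilde J(dt,dz).$$
We write $r_a$ for $r(a)$, and so on. The following assumptions hold throughout.

**(A1)** $Q$ is irreducible, with invariant law $\pi$.

**(A2)** For every $a$ we have $r_a>0$, $\sigma_a>0$, $\inf_z h_a(z)>-1$ and $\int h_a^2\,d\nu<\infty$. There is a regime $a_0$ with $\mu_{a_0}>r_{a_0}$.

**(A3)** The discount rate is $\rho>0$. The utility is $U(c,a)=c^{\gamma_a}/\gamma_a$, where the $\gamma_a\in(0,1)$ are not all equal.

Put $\gamma_-=\min\gamma_a$, $\gamma_+=\max\gamma_a$ and $S_\pm=\{a:\gamma_a=\gamma_\pm\}$.

A strategy consists of a progressive consumption rate $c\ge0$ and a predictable risky fraction $\theta\in[0,1]$. It is admissible if the solution of
$$dX_t=(r(\alpha_t)X_t-c_t)\,dt+\theta_tX_{t-}\,dR_t,\qquad X_0=x,\quad\alpha_0=a,\tag{1}$$
is nonnegative. Admissible pairs $(c,\theta X_-)$ can be scaled and added. If $Z>0$ solves (1) with $c=0$ and $x=1$, then
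$$X_t=Z_t\Big(x-\int_0^t\frac{c_{t'}}{Z_{t'}}\,dt'\Big),\qquad E\sup_{t\le n}Z_t^2\le C_n,\tag{2}$$
where $C_n$ does not depend on $\theta$. In particular, $X_n$ and $\int_0^nc_t\,dt$ are at most $x\sup_{t\le n}Z_t$. Replacing $c$ by $(1-\epsilon)c$, we may compute suprema over strategies with positive wealth.

For weights $u:S\to[0,\infty)$ and a terminal reward $\Phi\ge0$, define
$$\mathcal V_n[u,\Phi](x,a)=\sup_{c,\theta}E\Big[\int_0^ne^{-\rho t}u(\alpha_t)U(c_t,\alpha_t)\,dt+\Phi(X_n,\alpha_n)\Big].\tag{3}$$
Our object of study is
$$v(\tau,\cdot,\cdot)=\mathcal V_\tau[1,e^{-\rho\tau}U].$$
The value function of [1] is $e^{-\rho t}v(T-t,x,a)$.

Let $\psi(x)=x^{\gamma_-}+x^{\gamma_+}$ and $\|f\|=\sup_{x>0,\,a\in S}|f(x,a)|/\psi(x)$. By (2) and Jensen's inequality,
$$\|\mathcal V_n[u,\Phi]-\mathcal V_n[u',\Phi']\|\le C_n\big(\max|u-u'|+\|\Phi-\Phi'\|\big).\tag{4}$$
For concave $\Phi$ with $\|\Phi\|<\infty$, the function (3) is concave in $x$ and satisfies the dynamic programming principle
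$$\mathcal V_n[u,\Phi]=\mathcal V_t\big[u,\ e^{-\rho t}\mathcal V_{n-t}[u,e^{\rho t}\Phi]\big],\qquad t\le n.\tag{5}$$
The usual proof applies. One inequality follows by conditioning on $\mathcal F_t$. For the other, paste nearly optimal strategies for the countably many wealth levels $(1+\epsilon)^k$; by concavity, rounding wealth down costs at most a factor $1+\epsilon$. It follows that an optimal strategy is optimal for the right side of (5), and that its continuation given $\mathcal F_t$ is almost surely optimal.

As in [1], let
$$F(\theta;\gamma,a)=\gamma\Big[r_a+\theta(\mu_a-r_a)-\tfrac12(1-\gamma)\theta^2\sigma_a^2\Big]+\int\big((1+\theta h_a)^\gamma-1-\gamma\theta h_a\big)\,d\nu .$$
For $\gamma\in(0,1)$ this is strictly concave in $\theta$. Its maximizer $\vartheta^\gamma(a)\in[0,1]$ is positive exactly when $\mu_a>r_a$. Denote the maximum by $F_a(\gamma)$.

Let $\Lambda(\gamma)$ be the Perron eigenvalue of $Q+\operatorname{diag}(F_a(\gamma))$, with positive right eigenvector $\varphi^\gamma$. We abbreviate $\Lambda_\pm=\Lambda(\gamma_\pm)$ and $\vartheta_\pm=\vartheta^{\gamma_\pm}$.

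**Lemma 2.1.** *The function $\Lambda$ is strictly convex and strictly increasing on $[0,1)$, with $\Lambda(0)=0$. For $\gamma\in(0,1)$, every admissible strategy satisfies*
$$E[\varphi^\gamma(\alpha_t)X_t^\gamma]\le e^{\Lambda(\gamma)t}\varphi^\gamma(a)x^\gamma,\tag{6}$$
$$E\int_k^{k+1}c_t^\gamma\,dt\le C e^{\Lambda(\gamma)k}x^\gamma.\tag{7}$$
*Equality holds in (6) for $c=0$ and $\theta_t=\vartheta^\gamma(\alpha_{t-})$.*

*Proof.* The function $F$ is convex in $\gamma$, strictly so if $\theta>0$. Hence each $F_a$ is convex and $F_{a_0}$ is strictly convex. The Perron eigenvalue of an irreducible matrix with nonnegative off-diagonal entries is a convex function of the diagonal [4], and it increases strictly in each diagonal entry. Thus $\Lambda$ is strictly convex. Monotonicity follows from $\Lambda(0)=0$ and $\Lambda(\gamma)\ge\gamma\min r_a$.

By Itô's formula, $e^{-\Lambda(\gamma)t}\varphi^\gamma(\alpha_t)Z_t^\gamma$ is a supermartingale, and it is a martingale for the stated $\theta$. This gives (6). By (2) and Jensen's inequality, the left side of (7) is at most $CE[X_k^\gamma]$. ∎

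## 3. THE VALUE FUNCTION AND THE TRAVELLING FRONT

We begin with the shape of $v$. Let $\mathcal K$ be the set of positive functions $f(x,a)$ such that, for every $a$:

- **(K1)** $g(z)=\log f(e^z,a)$ is convex, with slopes in $[\gamma_-,\gamma_+]$;
- **(K2)** $x\mapsto f(x^{1/\gamma_+},a)$ is concave.

This set is closed under rescaling of $f$ and of $x$, and under finite positive pointwise limits. The two conditions give $0\le g''\le g'(\gamma_+-g')$ in the sense of distributions. Hence $f'$ is locally Lipschitz. Since $-xf''/f'=1-g'-g''/g'$, we also have
$$\gamma_-f\le xf'\le\gamma_+f,\qquad 1-\gamma_+\le-\frac{xf''}{f'}\le1-\gamma_-\quad\text{a.e.}\tag{8}$$

**Lemma 3.1.** *For every $\tau\ge0$, we have $v(\tau,\cdot,\cdot)\in\mathcal K$.*

*Proof.* A strategy for unit wealth, scaled by $x$, earns a nonnegative combination of the powers $x^{\gamma_j}$. Such combinations satisfy (K1), and so does their supremum.

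For (K2), let $G(x_1,x_2)=\big((x_1^{\gamma_+}+x_2^{\gamma_+})/2\big)^{1/\gamma_+}$. This function is concave, increasing and homogeneous of degree one, so $\nabla G(x)\cdot c\ge G(c)$. Take two strategies with positive wealths $X^1,X^2$, and put $G_t=G(X^1_t,X^2_t)$. Itô's formula gives
$$dG_t=\big(r(\alpha_t)G_t-G(c_t^1,c_t^2)\big)\,dt+\theta_tG_{t-}\,dR_t-dA_t,$$
where $A$ is nondecreasing and $\theta_t$ is a convex combination of $\theta_t^1$ and $\theta_t^2$. The strategy $(G(c^1,c^2),\theta)$, started from $G(x_1,x_2)$, therefore has wealth at least $G_t$.

Each $U(x,a)$ is a concave function of $x^{\gamma_+}$, so this strategy earns at least the average of the two rewards. This proves midpoint concavity in (K2), and concavity follows by continuity. ∎

Lemma A.1 in the appendix shows that $v(\tau,x,a)$ is attained by a unique strategy, whose wealth is positive.

We next keep only the utility earned in $S_+$, or only that earned in $S_-$. Put $v^\pm(\tau)=\mathcal V_\tau[1_{S_\pm},e^{-\rho\tau}1_{S_\pm}U]$. These problems have a single exponent. Define
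$$m_\pm(\tau)=\begin{cases}e^{(\Lambda_\pm-\rho)\tau},&\rho<\Lambda_\pm,\\ \tau^{1-\gamma_\pm},&\rho=\Lambda_\pm,\\ 1,&\rho>\Lambda_\pm.\end{cases}$$

**Lemma 3.2.** *We have $v^\pm(\tau,x,a)=\xi_a^\pm(\tau)x^{\gamma_\pm}/\gamma_\pm$, where $\xi=\xi^\pm$ solves, with $\gamma=\gamma_\pm$,*
$$\dot\xi_a=(F_a(\gamma)-\rho)\xi_a+(Q\xi)_a+(1-\gamma)1_{S_\pm}(a)\,\xi_a^{-\gamma/(1-\gamma)},\qquad\xi(0)=1_{S_\pm}.\tag{9}$$
*Moreover, $\xi^\pm(\tau)/m_\pm(\tau)$ converges to a positive vector $A^\pm$. If $\rho\le\Lambda_\pm$, then $A^\pm$ is a multiple of $\varphi^{\gamma_\pm}$. Otherwise it is the unique positive equilibrium of (9).*

*Proof.* We drop the signs. Let $M=Q+\operatorname{diag}(F_a(\gamma))-\Lambda I$, and let $f(\xi)$ be the last term of (9). Let $\ell$ be the positive left null vector of $M$ with $\ell\cdot\varphi=1$. By the Perron–Frobenius theorem, $e^{tM}\to\varphi\ell^{\mathsf T}$ exponentially fast.

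Since $f\ge0$, we have $\xi(\tau)\ge e^{(\Lambda-\rho)\tau}e^{\tau M}\xi(0)$. Thus $f(\xi)$ is bounded on bounded intervals, the solution is global, and it is positive for $\tau>0$. By Itô's formula, $e^{-\rho t}\xi_{\alpha_t}(\tau-t)X_t^\gamma/\gamma$ plus the accumulated utility is a supermartingale. It is a martingale for $\theta=\vartheta^\gamma$ and $c=1_{S_\pm}\xi^{-1/(1-\gamma)}X$. This proves the first claim.

If $\rho\le\Lambda$, the lower bound on $\xi$ shows that $f(\xi)$ is bounded on $[0,\infty)$. For $\rho<\Lambda$, variation of constants then gives
$$e^{-(\Lambda-\rho)\tau}\xi(\tau)\to\Big[\ell\cdot\Big(\xi(0)+\int_0^\infty e^{-(\Lambda-\rho)t}f(\xi(t))\,dt\Big)\Big]\varphi.$$

For $\rho=\Lambda$, put $z=\ell\cdot\xi$. Then $\xi-z\varphi$ is bounded and $\dot z=\ell\cdot f(\xi)>0$. If $z$ were bounded, $\dot z$ would be bounded away from zero, which is impossible. Hence $z\to\infty$ and $\xi/z\to\varphi$. Consequently
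$$\frac d{d\tau}z^{1/(1-\gamma)}\to\sum_{a\in S_\pm}\ell_a\varphi_a^{-\gamma/(1-\gamma)}>0,$$
which gives the claim in this case.

For $\rho>\Lambda$, (6) and (7) show that the bequest and any utility earned after time $\tau$ are $O(e^{(\Lambda-\rho)\tau})x^\gamma$. So $\xi(\tau)$ converges to the positive coefficient of the infinite horizon value. As the limit of a trajectory, this vector is an equilibrium. The verification argument above, applied to any positive equilibrium, identifies it with the same coefficient. ∎

**Proposition 3.3.** *Let $\Gamma$ be the set of exponents $\gamma_a$ strictly between $\gamma_-$ and $\gamma_+$. Then*
$$\max(v^-,v^+)\le v\le v^-+v^++C\sum_{\gamma\in\Gamma}x^\gamma\sum_{0\le k\le\tau}e^{(\Lambda(\gamma)-\rho)k}.\tag{10}$$
*In particular, for every $\tau>0$ and every regime, $v\sim v^+$ as $x\to\infty$ and $v\sim v^-$ as $x\to0$. Thus $v(\tau,\cdot,a)$ is not a multiple of a power.*

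*Proof.* Split the reward according to the exponent. Every part is nonnegative. The two extreme parts have suprema $v^\pm$, and the others are bounded by (6) and (7). ∎

If $\rho>\Lambda_+$, then (6) and (7) show that $v(\tau)$ converges in norm to the infinite horizon value. From now on we treat the remaining range, in which $v(\tau,x,a)\to\infty$:

**(A4)** $\rho\le\Lambda_+$.

Define the position $x_\tau$ and the amplitude $N_\tau$ of the front by
$$N_\tau=m_-(\tau)x_\tau^{\gamma_-}=m_+(\tau)x_\tau^{\gamma_+}.$$
Define $s\ge0$ and $\beta$ by the two equations $\beta+s\gamma_\pm=\max(\rho,\Lambda_\pm)$. Explicitly:

| Discount rate | Speed $s$ | Position $\log x_\tau$ |
|---|---|---|
| $\rho<\Lambda_-$ | $\dfrac{\Lambda_+-\Lambda_-}{\gamma_+-\gamma_-}$ | $-s\tau$ |
| $\rho=\Lambda_-$ | $\dfrac{\Lambda_+-\Lambda_-}{\gamma_+-\gamma_-}$ | $-s\tau+\dfrac{1-\gamma_-}{\gamma_+-\gamma_-}\log\tau$ |
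| $\Lambda_-<\rho<\Lambda_+$ | $\dfrac{\Lambda_+-\rho}{\gamma_+-\gamma_-}$ | $-s\tau$ |
| $\rho=\Lambda_+$ | $0$ | $-\dfrac{1-\gamma_+}{\gamma_+-\gamma_-}\log\tau$ |

Put $\bar u=1_{S_-}$ if $\rho>\Lambda_-$, and $\bar u=0$ otherwise. If $\gamma=p\gamma_-+(1-p)\gamma_+$, then $x_\tau^\gamma/N_\tau=m_-^{-p}m_+^{-(1-p)}$. Since $m_+\to\infty$, we obtain for fixed $t$, as $\tau\to\infty$,
$$u_\tau(a):=\frac{x_\tau^{\gamma_a}}{N_\tau}\to\bar u(a),\qquad\frac{x_{\tau-t}}{x_\tau}\to e^{st},\qquad e^{-\rho t}\frac{N_{\tau-t}}{N_\tau}\to e^{-\beta t}.\tag{11}$$

In the frame that moves with the front, the relevant operators are
$$\mathcal T_tf=\mathcal V_t\big[\bar u,\ e^{-\beta t}f(e^{-st}\,\cdot\,,\cdot)\big].$$
When $\bar u\neq0$ we have $\rho=\beta+s\gamma_-$. Hence (5) and scaling show that $(\mathcal T_t)$ is a semigroup on nonnegative concave functions of finite norm. Let
$$e_\pm(y,a)=A^\pm_a\,y^{\gamma_\pm}/\gamma_\pm.$$

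**Theorem 3.4 (The profile).** *Under (A1)–(A4), there is exactly one Borel function $W$ such that*
$$\max(e_-,e_+)\le W\le e_-+e_+\qquad\text{and}\qquad\mathcal T_tW=W\ \text{ for all }t\ge0.$$

*Proof.* Let $\mathcal T_t^0$ be the operator $\mathcal T_t$ with $\bar u$ replaced by zero. Equality in (6) gives $\mathcal T_t^0e_+=e_+$. It also gives $\mathcal T_te_-=e_-$ when $\rho\le\Lambda_-$. When $\rho>\Lambda_-$, the same identity follows from the verification argument of Lemma 3.2 at the equilibrium $A^-$. Consequently,
$$\max(e_-,e_+)\le\mathcal T_t(e_-+e_+)\le\mathcal T_te_-+\mathcal T_t^0e_+=e_-+e_+.\tag{12}$$

Fix $\gamma\in(\gamma_-,\gamma_+)$. The line $\beta+s\gamma$ lies on or above $\Lambda$ at $\gamma_\pm$. By strict convexity,
$$\delta:=\beta+s\gamma-\Lambda(\gamma)>0.$$
Since $|\mathcal T_tf-\mathcal T_tg|\le\mathcal T_t^0|f-g|$, inequality (6) yields
$$|f-g|\le Ly^\gamma+\epsilon\psi\quad\Longrightarrow\quad|\mathcal T_tf-\mathcal T_tg|\le C\big(Le^{-\delta t}y^\gamma+\epsilon\psi\big),\tag{13}$$
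with $C$ independent of $t$.

The gap between the two bounds in (12) is $\min(e_-,e_+)\le Cy^\gamma$, and $y^\gamma\le\psi$. By (13) and the semigroup property, $\mathcal T_t(e_-+e_+)$ is therefore Cauchy in norm as $t\to\infty$. Its limit $W$ satisfies the bounds, and it is a fixed point by (4). Two such fixed points differ by at most $Cy^\gamma$, hence by at most $Ce^{-\delta t}y^\gamma$ for every $t$. ∎

**Theorem 3.5 (Convergence to the front).** *Under (A1)–(A4), we have $W\in\mathcal K$ and*
$$\lim_{\tau\to\infty}\ \sup_{x>0,\ a\in S}\left|\frac{v(\tau,x,a)}{N_\tau\,W(x/x_\tau,a)}-1\right|=0.\tag{14}$$

*Proof.* Put $w_\tau(y,a)=v(\tau,x_\tau y,a)/N_\tau$. By Lemma 3.2, the same rescaling of $v^\pm$ converges in norm to $e_\pm$.

We claim that the rescaled last term of (10) tends to zero in norm. For an exponent $\gamma'=p\gamma_-+(1-p)\gamma_+$ in $\Gamma$, we need
$$\sum_{k\le\tau}e^{(\Lambda(\gamma')-\rho)k}=o\big(m_-^pm_+^{1-p}\big).$$
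If $\rho<\Lambda_+$, then $m_-^pm_+^{1-p}\ge e^{(\beta+s\gamma'-\rho)\tau}$ for $\tau\ge1$. The rate $\beta+s\gamma'-\rho$ is positive and exceeds $\Lambda(\gamma')-\rho$, so the claim holds. If $\rho=\Lambda_+$, the sum is bounded while $m_+\to\infty$, and the claim holds again.

With $\gamma$ as in (13), it now follows from (10) that
$$|w_\tau-W|\le Cy^\gamma+o(1)\,\psi(y).$$

Fix $t$. By (5) and scaling,
$$w_\tau=\mathcal V_t[u_\tau,\Phi_\tau],\qquad\Phi_\tau(y,a)=e^{-\rho t}\frac{N_{\tau-t}}{N_\tau}\,w_{\tau-t}\Big(\frac{x_\tau}{x_{\tau-t}}\,y,\ a\Big).\tag{15}$$
The functions $w_{\tau-t}$ belong to $\mathcal K$ and are bounded in norm for large $\tau$. So (11) and (K1) give $\|\Phi_\tau-e^{-\beta t}w_{\tau-t}(e^{-st}\cdot)\|\to0$. By (4), $\|w_\tau-\mathcal T_tw_{\tau-t}\|\to0$. Applying (13) to $w_{\tau-t}$ and $W$, we conclude that
$$\limsup_{\tau\to\infty}\|w_\tau-W\|\le Ce^{-\delta t}.$$
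Let $t\to\infty$. Since $W\ge\max(e_-,e_+)$, convergence in norm implies (14). Finally, $W\in\mathcal K$ because it is a limit of the $w_\tau$. ∎

None of $W$, $x_\tau$ and $N_\tau$ depends on the values of the intermediate exponents, however long the chain stays in the corresponding regimes. The speed $s$ is the slope of a chord of $\max(\rho,\Lambda)$, as in the Rankine–Hugoniot condition for a shock.

## 4. APPLICATION TO THE OPTIMAL STRATEGIES

### 4.1. Long horizon limits

We say that a sequence of strategies *converges on $[0,n]$* if
$$\sup_{t\le n}|X_t^k-X_t|+\int_0^n\big(|c_t^k-c_t|+|\theta_t^k-\theta_t|\big)\,dt\to0\quad\text{in probability}.$$
Put $\kappa(a)=\bar u(a)(A_a^-)^{-1/(1-\gamma_-)}$. The Hamiltonian of the profile is
$$\begin{aligned}\mathcal H(y,a,c,\theta)={}&\bar u(a)U(c,a)-cW'+\big(r_a-s+\theta(\mu_a-r_a)\big)yW'+\tfrac12\theta^2\sigma_a^2y^2W''\\&+\int\big(W(y+\theta h_ay,a)-W-\theta h_ayW'\big)\,d\nu+\sum_jq_{aj}W(y,j)-\beta W,\end{aligned}\tag{16}$$
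where $W$ and its derivatives are evaluated at $(y,a)$ unless shown otherwise. The derivative $W''$ exists almost everywhere, and a version is fixed in the proof below. Let $\Theta(y,a)$ be the maximizer of (16) over $\theta\in[0,1]$.

**Theorem 4.1.** *Assume (A1)–(A4), and fix $n>0$ and $a\in S$. Let $\tau_k\to\infty$, and let the initial wealths $x^k$ satisfy $x^k/x_{\tau_k}\to y\in[0,\infty]$. Then the optimal strategies for $v(\tau_k,x^k,a)$, scaled to unit initial wealth, converge on $[0,n]$ to a strategy $(c^y,\theta^y)$ with wealth $X^y$. It is given as follows.*

*(i) If $y=\infty$, then $c^y=0$ and $\theta_t^y=\vartheta_+(\alpha_{t-})$.*

*(ii) If $y=0$, then $c_t^y=\kappa(\alpha_t)X_t^y$ and $\theta_t^y=\vartheta_-(\alpha_{t-})$.*

*(iii) If $0<y<\infty$, then $(yc^y,\theta^y)$ is the unique optimal strategy for $\mathcal T_nW(y,a)$. With $\zeta_t=ye^{-st}X_t^y$, it satisfies, $dt\otimes P$-a.e.,*
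$$ye^{-st}c^y_t=\bar u(\alpha_t)\,W'(\zeta_t,\alpha_t)^{-1/(1-\gamma_-)},\qquad\theta_t^y=\Theta(\zeta_{t-},\alpha_{t-}).$$
*Moreover, $\vartheta_-\le\Theta\le\vartheta_+$.*

*Proof.* Let $y_k=x^k/x_{\tau_k}$, and use (15) with $t=n$. The scaled strategy is optimal on $[0,n]$ for the weights and terminal reward
$$u_k(j)=\frac{u_{\tau_k}(j)\,y_k^{\gamma_j}}{\psi(y_k)},\qquad\Phi_k(x,j)=\frac{\Phi_{\tau_k}(y_kx,j)}{\psi(y_k)}.$$
By (11) and Theorem 3.5, these converge pointwise to
$$\big(0,\ e^{-\beta n}e_+(e^{-sn}x,j)\big),\qquad\big(\bar u,\ e^{-\beta n}e_-(e^{-sn}x,j)\big),\qquad\frac{\big(y^{\gamma_-}\bar u,\ e^{-\beta n}W(e^{-sn}yx,j)\big)}{\psi(y)}$$
in cases (i), (ii) and (iii), respectively. Lemma A.1 gives convergence to the unique optimizer of the limit problem. In the first two cases, that optimizer was found in Lemmas 2.1 and 3.2.

It remains to derive the feedback form. Take any strategy with positive wealth $X$ started from $y$, and put $\zeta_t=e^{-st}X_t$. Since $\mathcal T_tW=W$, the process
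$$e^{-\beta t}W(\zeta_t,\alpha_t)+\int_0^te^{-\rho t'}\bar u(\alpha_{t'})U(c_{t'},\alpha_{t'})\,dt'$$
is a supermartingale. For the optimizer it is a martingale on $[0,n]$.

Itô's formula holds for functions with an absolutely continuous derivative, with any Borel version of the second derivative [17, Theorem IV.71]. Applying it between regime switches, we find that this process has drift $e^{-\beta t}\mathcal H(\zeta_t,\alpha_t,e^{-st}c_t,\theta_t)$.

If $c/X$ and $\theta>0$ are constant, then $(\zeta_t,\alpha_t)$ has a positive density for $t>0$. Using rational values of these constants and then continuity, we obtain $\sup_{c,\theta}\mathcal H\le0$ for almost every $y$.

On the null set where this inequality or (8) fails, define $W''$ as the lower limit of its values off that set. The other terms of (16) are continuous in $y$, so both statements now hold everywhere. The optimizer has zero drift, and therefore it maximizes $\mathcal H$ almost everywhere. This gives the two feedback formulas.

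Finally,
$$\frac{\partial_\theta\mathcal H}{yW'}=\mu_a-r_a+\theta\sigma_a^2\frac{yW''}{W'}+\int\Big(\frac{W'(y+\theta h_ay,a)}{W'(y,a)}-1\Big)h_a\,d\nu .$$
By (8), this lies between $\partial_\theta F(\theta;\gamma_-,a)/\gamma_-$ and $\partial_\theta F(\theta;\gamma_+,a)/\gamma_+$. Hence $\vartheta_-\le\Theta\le\vartheta_+$. ∎

Every sequence of initial wealths has a subsequence covered by Theorem 4.1, so the theorem lists all possible limits. Since $x_\tau\to0$, a fixed initial wealth falls under (i), which is the classical turnpike.

### 4.2. The optimal wealth path

As calendar time $t$ advances, the front $x_{T-t}$ rises at the exponential rate $s$. It may therefore catch up with an investor who starts far above it. Let
$$b_a(\theta)=r_a+\theta(\mu_a-r_a)-\tfrac12\theta^2\sigma_a^2+\int\big(\log(1+\theta h_a)-\theta h_a\big)\,d\nu.$$
The long run growth rates of wealth under the rules (i) and (ii) of Theorem 4.1 are
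$$g_+=\sum_a\pi_a\,b_a(\vartheta_+(a)),\qquad g_-=\sum_a\pi_a\big(b_a(\vartheta_-(a))-\kappa(a)\big).$$
Put $\eta^*=s/(s-g_+)$ if $g_+<0$, and $\eta^*=1$ otherwise.

**Theorem 4.2.** *Assume (A1)–(A3) and $\rho<\Lambda_+$. Fix $(x,a)$ and $\eta\in(0,1)$. Let $(c,\theta)$ be optimal for the horizon $T$, with wealth $X$. As $T\to\infty$, the following hold, with limits in probability.*

*(i) If $\eta<\eta^*$, then*
$$\frac{\log X_{\eta T}}T\to\eta g_+,\qquad\int_{\eta T}^{\eta T+1}\Big(|\theta_t-\vartheta_+(\alpha_t)|+\frac{c_t}{X_t}\Big)dt\to0.$$

*(ii) If $\eta>\eta^*$ and $g_-<s$, then*
$$\frac{\log X_{\eta T}}T\to\eta^*g_++(\eta-\eta^*)g_-,\qquad\int_{\eta T}^{\eta T+1}\Big(|\theta_t-\vartheta_-(\alpha_t)|+\Big|\frac{c_t}{X_t}-\kappa(\alpha_t)\Big|\Big)dt\to0.$$

*(iii) If $\eta>\eta^*$ and $g_->s$, then $\log\big(X_{\eta T}/x_{(1-\eta)T}\big)$ is bounded in probability.*

*Proof.* Put $Y_t=\log(X_t/x_{T-t})$ and $d_\pm=g_\pm-s$. Then $s>0$ and $Y_0=sT+O(\log T)$. We consider times $t\le\eta T$, so the remaining horizon tends to infinity uniformly. Given $\mathcal F_t$, the continuation is the optimal strategy from $(T-t,X_t,\alpha_t)$.

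*Step 1: increments.* Let $p=1-\gamma_+$. We claim that for every $n$ and all large $T$,
$$E\big[e^{p|Y_{t+t'}-Y_t|}\,\big|\,\mathcal F_t\big]\le C_n,\qquad0\le t'\le n.\tag{17}$$
The upper tail is controlled by (2). For the lower tail, consider the optimal strategy from any $(\tau,x,a)$ with $\tau$ large. Invest an extra amount $\epsilon$ in the bond until time $t'$, use (5), and let $\epsilon\downarrow0$. Fatou's lemma gives
$$v_x(\tau,x,a)\ge e^{-\rho t'}E\big[v_x(\tau-t',X_{t'},\alpha_{t'})\big].$$
On $\{X_{t'}\le x\}$, (8) bounds the integrand below by $(x/X_{t'})^p\,v_x(\tau-t',x,\alpha_{t'})$. By (8) and (14), $xv_x(\tau,x,j)$ is comparable to $m_-(\tau)x^{\gamma_-}+m_+(\tau)x^{\gamma_+}$, uniformly in $x$ and $j$. Hence $E[(x/X_{t'})^p]\le C_n$, which proves (17).

*Step 2: drifts.* Fix a small $\epsilon>0$. By ergodicity of $\alpha$, choose $n$ so that $E\log X_n^\infty$ and $E\log X_n^0$ are within $\epsilon n/2$ of $ng_+$ and $ng_-$, respectively, for every initial regime. Write $y_k=Y_{kn}$, $\Delta_k=y_{k+1}-y_k$ and $E_k=E[\,\cdot\mid\mathcal F_{kn}]$.

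Theorem 4.1, with the uniform integrability supplied by (17), provides $K$ such that for all large $T$,
$$|E_k\Delta_k-nd_\pm|\le\epsilon n\quad\text{on }\{\pm y_k>K\}.\tag{18}$$
By (17) and Doob's inequality, the partial sums of $\Delta_k-E_k\Delta_k$ are uniformly $O_P(\sqrt T)$. Also $\max_k|\Delta_k|=O_P(\log T)$. Thus, with probability tending to one,
$$|y_l-y_k-d_\pm n(l-k)|\le2\epsilon T\quad\text{whenever }\pm y_j>K\text{ for all }k\le j<l.\tag{19}$$

*Step 3: approach to the front.* Let $k^*$ be the first index with $y_k\le K$. By (19), $y_k=sT+d_+nk+O(\epsilon T)$ for $k\le k^*$.

If $\eta<\eta^*$, then $s+\eta d_+>0$. For small $\epsilon$, the index $k^*$ is therefore not reached by time $\eta T$, with probability tending to one. Using (17) for the last partial block and letting $\epsilon\downarrow0$, we get $Y_{\eta T}/T\to s+\eta d_+$. This is the first limit in (i). The second follows from Theorem 4.1(i), applied conditionally at time $\eta T$.

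If $\eta>\eta^*$, then $d_+<0$. With probability tending to one, we have $nk^*=\eta^*T+O(\epsilon T)$, and moreover $y_{k^*}=O_P(\log T)$.

*Step 4: crossing.* Suppose $d_-<0$, and take $\epsilon<\frac12\min|d_\pm|$. We first show that there is $p_0>0$ such that, for large $T$,
$$P(y_{k+1}\le-K-1\mid\mathcal F_{kn})\ge p_0\quad\text{on }\{|y_k|\le K\}.$$
Otherwise, compactness and Theorem 4.1 would give a regime and a $y\in[e^{-K},e^K]$ for which $\log X_n^y$ is almost surely bounded below by a constant. However,
$$\log X_n^y\le\int_0^n\big(r(\alpha_t)\,dt+\theta^y_t\,dR_t\big).$$
Here $\theta^y\ge\vartheta_-(a_0)>0$ while the chain is at $a_0$, and the chain spends positive expected time there. Pass to the equivalent measure under which $B$ has drift $-M$. The expectation of the right side tends to $-\infty$ as $M\to\infty$, which is a contradiction.

Now let $f(y)=y+L\min(y+K,0)$, an increasing concave function. On $\{|y_k|>K\}$, Jensen's inequality and (18) bound $E_kf(y_{k+1})-f(y_k)$ by a negative constant. On $\{|y_k|\le K\}$, this drift is at most $C-Lp_0$, which is negative for large $L$. So for some $c_0>0$, uniformly in $k\ge k^*$,
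$$f(y_k)\le K-c_0(k-k^*)+O_P(\sqrt T).$$
With probability tending to one, it follows that $y_k<-K$ for all $k\ge k^*+T^{2/3}$ in our range. At the first such index, $y_k=O_P(T^{2/3}\log T)$. By (19), and letting $\epsilon\downarrow0$, we obtain $Y_{\eta T}/T\to(\eta-\eta^*)d_-<0$. Together with Theorem 4.1(ii), this proves (ii).

*Step 5: trapping.* Suppose $d_->0$. Fix $\epsilon<\frac12\min|d_\pm|$ so small that $nk^*\le(\eta+\eta^*)T/2$ with probability tending to one. By (17), (18) and a Taylor expansion, there are $b>0$ and $\lambda<1$ such that $E_ke^{\pm b\Delta_k}\le\lambda$ on $\{\pm y_k>K\}$. Hence
$$E_ke^{b|y_{k+1}|}\le\lambda e^{b|y_k|}+C$$
for every value of $y_k$. Iterating from $k^*$ gives, on $\{k^*\le k\}$,
$$E\big[e^{b|y_k|}\,\big|\,\mathcal F_{nk^*}\big]\le\lambda^{k-k^*}e^{b|y_{k^*}|}+\frac C{1-\lambda}.$$
For $k=\lfloor\eta T/n\rfloor$, the first term tends to zero in probability by Step 3. So $y_k$ is bounded in probability, and (17) gives (iii). ∎

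Trapping requires $\Lambda_-<\rho<\Lambda_+$. Indeed, if $\rho\le\Lambda_-$, then $\kappa=0$. Jensen's inequality in (6) and the strict convexity of $\Lambda$ then give $g_-\le\Lambda_-/\gamma_-<s$.

### 4.3. A simple example

Take two regimes, with exponents $\gamma_1=1/4$ and $\gamma_2=3/4$, and switching rate $q$ in both directions. Let the market be the same in both regimes, with no jumps and with
$$r=0.03,\qquad\mu=0.09,\qquad\sigma^2=0.24,\qquad\rho=0.04.$$
Then $\vartheta_-=1/3$, $\vartheta_+=1$, $\Lambda_-=0.01$ and $\Lambda_+=0.045$. It follows that $s=0.01$, $g_+=-0.03$ and $\eta^*=1/4$.

The equilibrium of (9) satisfies $A_2^-=qA_1^-/(q+0.03)$. Substituting into the equation for regime 1 gives
$$\kappa(1)=0.04\,\frac{2q+0.03}{q+0.03},\qquad g_-=\frac{11}{300}-\frac{\kappa(1)}2.$$
Thus $g_->s$ exactly when $q<0.015$.

Over a long horizon, the investor spends the first quarter almost fully invested in the stock and consumes a negligible fraction of her wealth, in both regimes. If $q>0.015$, she then holds one third of her wealth in the stock, again in both regimes. If $q<0.015$, her wealth at each later fraction of the horizon is, with high probability, within a bounded factor of the front. By comparison, the formula of [1] would have her alternate between the fractions $1$ and $1/3$ at every switch.

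## 5. CONCLUSION AND OUTLOOK

Under (A1)–(A4), the long horizon strategy is determined by the position of wealth relative to a travelling front. The current regime's exponent does not set the portfolio, and the intermediate exponents drop out of the limit. The classical turnpike is the part of this picture that lies above the front. When $\rho<\Lambda_+$ and $g_+<0$, it describes only the first fraction $\eta^*$ of the investment period.

We have not treated the optimal path in the borderline cases $g_-=s$ and $\rho=\Lambda_+$. Nor have we determined the limiting law of the distance to the front during trapping. Negative exponents, reducible chains and time-dependent coefficients also remain open.

## APPENDIX A. STABILITY OF OPTIMAL STRATEGIES

The argument below is a version of the standard one based on strict concavity. By scaling, we take unit initial wealth. We also fix $n$ and the initial regime.

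**Lemma A.1.** *For $u\ge0$ and $\Phi\in\mathcal K$, problem (3) has an optimal strategy. It is unique up to null sets, and its wealth is positive on $[0,n]$. If $u_k\to u$ and $\Phi_k\to\Phi$ pointwise, with $u_k\ge0$ and $\Phi_k\in\mathcal K$, then the corresponding optimal strategies converge on $[0,n]$ to that for $(u,\Phi)$.*

*Proof.* By (K1), $\sup|\Phi_k-\Phi|/(1+x)\to0$. By (2), the rewards then converge uniformly over strategies. It therefore suffices to show that every maximizing sequence $(c^k,\theta^k)$ for $(u,\Phi)$ converges to an optimizer with positive wealth. Uniqueness follows by interlacing sequences.

Put $\Pi^k=\theta^kX_-^k$. The midpoint of $(c^k,\Pi^k)$ and $(c^l,\Pi^l)$ is admissible, so the expected concavity gaps of $U$ and $\Phi$ tend to zero as $k,l\to\infty$. By strict concavity and (2), $X_n^k$ is Cauchy in probability, and $c^k1_{\{u(\alpha)>0\}}$ is Cauchy in $dt\otimes P$-measure.

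For $M\ge1$, let
$$I_k^M=\int_0^n\big(c_t^k-M1_{\{u(\alpha_t)>0\}}\big)^+dt.$$
Saving this part of consumption in the bond raises terminal wealth by at least $I_k^M$. It lowers expected running utility by at most $CM^{\gamma_+-1}$. Therefore
$$\limsup_kE\big[\Phi(X_n^k+I_k^M,\alpha_n)-\Phi(X_n^k,\alpha_n)\big]\le CM^{\gamma_+-1}.$$
The variables $X_n^k$ are tight and $\Phi$ is concave and strictly increasing. Hence $\lim_M\limsup_kP(I_k^M>\epsilon)=0$ for every $\epsilon>0$. It follows that $\int_0^n|c^k-c^l|\,dt\to0$ in probability.

Let $P'$ be the equivalent measure obtained by giving $B$ the bounded drift $-(\mu-r)/\sigma$. Under $P'$, the process $R$ is a martingale and (2) still holds. With $D_t=\exp(-\int_0^tr(\alpha_{t'})\,dt')$, the processes
$$D_tX_t^k+\int_0^tD_{t'}c^k_{t'}\,dt'=1+\int_0^tD_{t'}\Pi^k_{t'}\,dR_{t'}$$
are $P'$-martingales. Their terminal values are bounded in $L^2(P')$ and Cauchy in probability, hence Cauchy in $L^{3/2}(P')$.

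Since $\sigma>0$, the Doob and Burkholder–Davis–Gundy inequalities show that $\sup_t|X^k_t-X^l_t|$ and $\int_0^n|\Pi^k-\Pi^l|^2dt$ tend to zero in probability. The limit $(c,\Pi,X)$ solves (1) with $0\le\Pi\le X_-$, and it is optimal by uniform integrability.

Suppose that $P(X_n=0)>0$. Mixing in a fraction $\epsilon$ of the pure bond strategy would gain at least a constant times $\epsilon^{\gamma_+}$ and lose only $O(\epsilon)$, contradicting optimality. So $X_n>0$, and (2) gives $\inf_{t\le n}X_t>0$ almost surely. Dividing $\Pi^k$ by $X_-^k$ yields the convergence of $\theta^k$. ∎
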